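# Scene-adapted plug-and-play denoising with accuracy guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play algorithms built on a Gaussian mixture patch denoiser are known to converge if the mixture weights are computed from a second image of the scene and then kept fixed. This replaces a nonlinear minimum mean squared error (MMSE) estimator with a linear filter. In this paper, we determine how much accuracy the replacement can cost. If the second image is an independent observation at the same noise level, the error per pixel is at most 5/4 times the patch MMSE (0.97 dB), for every zero-mean mixture, patch size, and noise level, and this constant is sharp. Halving the regularization in each patch filter preserves convergence and lowers the constant to 9/8; no continuous transformation of the filter's eigenvalues does better. If the covariances commute, there is no loss. We also bound the error of the algorithm's limit, measured through an arbitrary observation operator.

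## 1. Introduction

*Gaussian mixture models* (GMM) are effective priors for image patches [1], and their MMSE denoisers have a closed form: a combination of Wiener filters, with weights that depend on the noisy patch. The *plug-and-play* (PnP) framework [2] carries such denoisers over to other inverse problems, by using them inside the *alternating direction method of multipliers* (ADMM). However, the dependence of the weights on the input can make the denoiser expansive, and the classical convergence theory then does not apply.

Teodoro *et al.* [3, 4] removed this obstacle by computing the weights once, from a *guide* image of the same scene. The resulting *scene-adapted* denoiser is the proximity operator of a convex quadratic, so PnP-ADMM converges. Weights are fixed for the same reason in kernel denoisers [5] and in recent trainable ones [6]. This raises a statistical question. The MMSE denoiser is optimal with weights that respond to its input. How much worse can it be when they are taken from another noisy image? Does the loss grow with the number of components, the patch size, or the signal-to-noise ratio?

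The closest error bounds for fixed-weight PnP are those of Gavaskar *et al.* [7]. They require random measurements, at least as many as the rank of the denoiser, which is full in [3]. The convergence and recovery guarantees in [8, 9] concern nonlinear MMSE denoisers. Designing a Wiener filter from a pilot estimate is an older idea [10], and Flåm *et al.* [11] bound the MMSE of a GMM itself. Oracle inequalities for exponentially weighted linear filters [12, 13] use weights computed from the data being filtered, and compare with the best single filter up to an additive term that grows with the number of filters. To our knowledge, no universal multiplicative comparison between a fixed-weight denoiser and the MMSE has been given.

We make three contributions: (i) we show that the worst-case price of fixing the weights is exactly 5/4, and that there is no price for commuting covariances; (ii) we find the exact price for every regularization strength, and show that its minimum, 9/8, is optimal among all continuous spectral modifications of the patch filters; (iii) we extend the bounds to the limit of PnP-ADMM and to other guides.

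Section 2 recalls the method and states the model. Section 3 contains the main theorem. Section 4 treats inverse problems, Section 5 relaxes the assumptions, and Section 6 considers multispectral guides. Section 7 concludes.

## 2. Scene-Adapted Plug-and-Play

Throughout, images are rescaled so that the noise variance is 1. Bold letters denote images, and light letters denote patches.

### 2.1. GMM-Based Denoising with Fixed Weights

A patch $x\in\mathbb R^p$ follows a zero-mean GMM if a label $J\in\{1,\dots,K\}$ is drawn with probabilities $\alpha_j>0$, and then $x\sim\mathcal N(0,C_J)$, with every $C_j$ positive definite. Given $g=x+w$, with $w\sim\mathcal N(0,I)$, the MMSE estimate of $x$ is $F(g)\,g$, where
$$
F(g)=\sum_j\beta_j(g)F_j,\qquad F_j=C_j(C_j+I)^{-1},\qquad \beta_j(g)\propto\alpha_j\,\mathcal N(g;0,C_j+I),
$$
and the weights $\beta_j$ sum to one. Its error is $M=\mathbb E\|F(g)g-x\|^2$.

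Consider periodic images with $n$ pixels. Let $P_1,\dots,P_n$ extract the square patches with unit stride, so that $\sum_iP_i^TP_i=pI$. Given a guide $\mathbf g$ and a continuous function $t:[0,1]\to\mathbb R$, applied to eigenvalues, define
$$
W[t]=\frac1p\sum_iP_i^T\,t\bigl(F(P_i\mathbf g)\bigr)\,P_i .
$$
We are mainly interested in $W_\tau=W[t_\tau]$, where
$$
t_\tau(f)=\frac{f}{f+\tau(1-f)},\qquad \tau>0 .
$$
The denoiser analysed in [3] is $W_1$. Since $t_\tau(F)^{-1}-I=\tau(F^{-1}-I)$, the parameter $\tau$ multiplies the regularizer of each patch filter. In particular, $t_{1/2}(F)=2F(I+F)^{-1}$.

Stacking the matrices $p^{-1/2}P_i$ gives an isometry $\mathcal P$, and $W[t]=\mathcal P^T\mathcal T\mathcal P$, where $\mathcal T$ is block diagonal with the patch filters as blocks. Hence $0\prec W_\tau\prec I$, which is all that the convergence proof in [3] requires of the denoiser. For data $\mathbf y$ and observation matrix $H$, PnP-ADMM with unit penalty therefore converges to
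$$
\hat{\mathbf x}_\tau=\arg\min_{\mathbf z}\ \|H\mathbf z-\mathbf y\|^2+\mathbf z^T(W_\tau^{-1}-I)\mathbf z. \tag{1}
$$
For $H=I$, this is $W_\tau\mathbf y$.

### 2.2. From Convergence to Accuracy

The scene $\mathbf x$ is observed twice,
$$
\mathbf g=\mathbf x+\mathbf w,\qquad \mathbf y=H\mathbf x+\mathbf w',
$$
with standard Gaussian noises independent of each other and of $\mathbf x$. The GMM is taken as given, and it describes the scene in the following sense.

**Assumption 1.** The patch of $\mathbf x$ at an independent, uniformly random position follows the GMM.

Neither stationarity nor independence between patches is required. Except in Section 4, we take $H=I$, and $x,g,y$ denote the patches of $\mathbf x,\mathbf g,\mathbf y$ at that random position.

Our benchmark is the patch MMSE per pixel, $M/p$. The *price* of $t$ is
$$
\Pi(t)=\sup\ \frac{\mathbb E\|W[t]\mathbf y-\mathbf x\|^2/n}{M/p},
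$$
where the supremum is over all patch sizes, image sizes, GMMs, and scenes satisfying Assumption 1.

Because $\|\mathcal P^T\|_2=1$, any patches $v_i$ satisfy
$$
\Bigl\|\frac1p\sum_iP_i^Tv_i\Bigr\|^2\le\frac1p\sum_i\|v_i\|^2. \tag{2}
$$
Applying this to the patch errors gives
$$
\frac1n\,\mathbb E\|W[t]\mathbf y-\mathbf x\|^2\le\frac1p\,\mathbb E\|t(F(g))\,y-x\|^2. \tag{3}
$$

## 3. Accuracy of the Scene-Adapted Denoiser

### 3.1. Analysis of the Patch Filter

We begin with two expressions for $M$, which will control different parts of the error. The second is an instance of the standard identity $M=\mathbb E[m^T(g-m)]$ for the posterior mean $m$. Write $F=F(g)$ and
$$
V=\sum_j\beta_j(g)\,(F_j-F)\,gg^T(F_j-F)\succeq0 .
$$

**Lemma 1.** *We have $\operatorname{Cov}(x\mid g)=F+V$, and*
$$
M=\mathbb E\operatorname{tr}(F+V)=\mathbb E\bigl[g^TF(I-F)g\bigr].
$$

**Proof**: Given $g$ and $J=j$, the patch has mean $F_jg$ and covariance $F_j$. The law of total covariance gives the first claim, and thus the first expression for $M$. Next, $\operatorname{tr}V=g^T(\sum_j\beta_jF_j^2-F^2)g$, so
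$$
g^TF(I-F)g=\operatorname{tr}V+\sum_j\beta_j\,g^TF_j(I-F_j)g .
$$
Given $J=j$, the covariance of $g$ is $(I-F_j)^{-1}$. The last sum therefore has mean $\sum_j\alpha_j\operatorname{tr}F_j=\mathbb E\operatorname{tr}F$. ∎

Define
$$
\Gamma(\tau)=\max\Bigl\{1+\frac\tau4,\ \frac{(1+\tau)^2}{4\tau}\Bigr\}.
$$
Equivalently, $\Gamma(\tau)=b_\tau+\tau/4$, where $b_\tau=1+\max\{1-2\tau,0\}/(4\tau)$.

**Lemma 2.** *For every $\tau>0$, $\ \mathbb E\|t_\tau(F)y-x\|^2\le\Gamma(\tau)M$.*

**Proof**: Let $T=t_\tau(F)$ and $U=I-T$. The error is $Tw'-Ux$, with $w'$ independent of $(x,g)$. Since $\mathbb E[xx^T\mid g]=F+V+Fgg^TF$,
$$
\mathbb E\bigl[\|Ty-x\|^2\mid g\bigr]=\operatorname{tr}(U^2V)+\operatorname{tr}(U^2F+T^2)+\|UFg\|^2. \tag{4}
$$
For $f\in[0,1]$, put $t=t_\tau(f)$ and $d=f+\tau(1-f)$. Since $d^2\ge4\tau f(1-f)$,
$$
(1-t)^2f+t^2=f\Bigl(1+\frac{(1-2\tau)f(1-f)}{d^2}\Bigr)\le b_\tau f, \tag{5}
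$$
$$
(1-t)^2f^2=\frac{\tau^2f^2(1-f)^2}{d^2}\le\frac\tau4\,f(1-f).
$$
Applying these inequalities to the eigenvalues of $F$, and using $U^2\preceq I$, we bound (4) by
$$
\operatorname{tr}V+b_\tau\operatorname{tr}F+\frac\tau4\,g^TF(I-F)g .
$$
As $b_\tau\ge1$, Lemma 1 shows that the mean is at most $(b_\tau+\tau/4)M$. ∎

### 3.2. The Sharp Constant

The next lemma, proved in the Appendix, gives two lower bounds. The first is the familiar loss of a mistuned Wiener filter. The second comes from a scene whose label the guide cannot identify. Averaging the Wiener filters then attenuates even the part of the patch that all components share.

**Lemma 3.** *For every continuous $t:[0,1]\to\mathbb R$ and every $q\in(0,1)$,*
$$
\Pi(t)\ge1+\max\Bigl\{\frac{(t(q)-q)^2}{q(1-q)},\ \frac{q\,(1-t(q))^2}{1-q}\Bigr\}.
$$

Lemmas 2 and 3 match, which yields the main result.

**Theorem 1.** *For every $\tau>0$, $\ \Pi(t_\tau)=\Gamma(\tau)$. In particular, the price of the scene-adapted denoiser $W_1$ is exactly $5/4$, and that of $W_{1/2}$ is exactly $9/8$. Moreover, $\Pi(t)\ge9/8$ for every continuous $t$.*

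**Proof**: Lemma 2 and (3) give $\Pi(t_\tau)\le\Gamma(\tau)$. For the converse, take $q=\tau/(1+\tau)$, so that $t_\tau(q)=1/2$. The two bounds in Lemma 3 become $(1+\tau)^2/(4\tau)$ and $1+\tau/4$.

For an arbitrary $t$, take $q=1/3$. If $t(q)\ge1/2$, the first entry of the maximum is at least $1/8$. If $t(q)\le1/2$, the second is. ∎

Notice that the best strength in the worst case is $\tau=1/2$, although $\tau=1$ is exactly optimal for every single Gaussian.

### 3.3. Commuting Covariances

The loss of $W_1$ arises only when the components have different eigenvectors.

**Theorem 2.** *If $C_1,\dots,C_K$ commute, then*
$$
\mathbb E\|Fy-x\|^2=M-2\,\mathbb E\operatorname{tr}(F^2V).
$$
*Hence the error per pixel of $W_1$ is at most $M/p$, and strictly less unless all covariances are equal.*

**Proof**: Use an orthonormal basis in which all the $F_j$ are diagonal, and let $f_a=F_{aa}$. The logarithm of the density of $g$ has partial derivatives $-(1-f_a)g_a$. Also, $\partial_a\beta_j=\beta_j\,((F_j)_{aa}-f_a)\,g_a$, which gives $g_a\partial_af_a=V_{aa}$. Integration by parts, justified by the Gaussian tails, yields
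$$
\mathbb E\bigl[f_a^2(1-f_a)^2g_a^2\bigr]=\mathbb E\,\partial_a\bigl[f_a^2(1-f_a)g_a\bigr]
=\mathbb E\bigl[f_a^2(1-f_a)+(2f_a-3f_a^2)V_{aa}\bigr].
$$
Substitute this into the mean of (4), with $\tau=1$. Coordinate $a$ contributes $\mathbb E[f_a+(1-2f_a^2)V_{aa}]$, and summing over $a$ proves the identity.

Finally, $F\succ0$, and $V\ne0$ almost surely if two covariances differ. The last claim follows from (3). ∎

This does not contradict the optimality of the MMSE estimator, since $F(g)y$ depends on two observations. Theorem 2 covers every univariate mixture, including the one used in [3] to illustrate expansiveness.

## 4. Accuracy of the PnP-ADMM Limit

We now allow any $H$ with $\|H\|_2\le1$, meaning that no direction is measured more precisely than in the guide. The matrix may be rectangular or singular.

**Theorem 3.** *Let $\|H\|_2\le1$.*

*(a) Under Assumption 1, for every $\tau\ge2/3$,*
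$$
\frac1n\,\mathbb E\|H(\hat{\mathbf x}_\tau-\mathbf x)\|^2\le\Bigl(1+\frac\tau2\Bigr)\frac Mp .
$$

*(b) If the whole signal is one patch, and $t_\tau(F(g))$ replaces $W_\tau$ in (1), then $\mathbb E\|H(\hat x_\tau-x)\|^2\le\Gamma(\tau)M$ for every $\tau>0$. This constant is sharp.*

**Proof**: Let $W$ be the denoiser used in (1), and put
$$
\Sigma=W(I-W)^{-1},\qquad B=H\Sigma H^T,\qquad U=(I+B)^{-1},\qquad S=I-U .
$$
Solving (1) gives $H(\hat{\mathbf x}_\tau-\mathbf x)=S\mathbf w'-UH\mathbf x$. The nonzero eigenvalues of $B$ are those of $\Sigma^{1/2}H^TH\Sigma^{1/2}\preceq\Sigma$. Thus, for nondecreasing $\varphi$ with $\varphi(0)=0$,
$$
\operatorname{tr}\varphi(B)\le\operatorname{tr}\varphi(\Sigma). \tag{6}
$$

*(a)* Since $U^2\preceq(I+2B)^{-1}$,
$$
\begin{aligned}
\|UH\mathbf x\|^2&\le\min_{\mathbf z}\ \|H(\mathbf x-\mathbf z)\|^2+\tfrac12\mathbf z^T\Sigma^{-1}\mathbf z\\
&\le\min_{\mathbf z}\ \|\mathbf x-\mathbf z\|^2+\tfrac12\mathbf z^T\Sigma^{-1}\mathbf z
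=\mathbf x^T\bigl(2(I+W)^{-1}-I\bigr)\mathbf x .
\end{aligned}
$$
For $A\succ0$, we have $(\mathcal P^TA\mathcal P)^{-1}\preceq\mathcal P^TA^{-1}\mathcal P$. This follows by restricting the maximum in $v^TA^{-1}v=\max_z(2v^Tz-z^TAz)$ to the range of $\mathcal P$. We apply it with $A=I+\mathcal T$.

For the noise term, (6) and $\mathcal P\mathcal P^T\preceq I$ give $\operatorname{tr}S^2\le\operatorname{tr}W^2\le\operatorname{tr}(\mathcal P^T\mathcal T^2\mathcal P)$. Both bounds are now sums over patches, so
$$
\frac pn\,\mathbb E\|H(\hat{\mathbf x}_\tau-\mathbf x)\|^2\le\mathbb E\bigl[x^Th(F)x+\operatorname{tr}t_\tau(F)^2\bigr],
\qquad h(f)=\frac{1-t_\tau(f)}{1+t_\tau(f)}=\frac{\tau(1-f)}{2f+\tau(1-f)} .
$$
Clearly $h(f)\le1$ and $h(f)f^2\le\frac\tau2f(1-f)$. Also $h(f)f+t_\tau(f)^2\le f$, because, with $d$ as in Lemma 2,
$$
2d^2-\bigl(2f+\tau(1-f)\bigr)=(3\tau-2)f(1-f)+\tau(2\tau-1)(1-f)^2\ge0 .
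$$
Given $g$, the conditional mean of the bracket is therefore at most $\operatorname{tr}(V+F)+\frac\tau2g^TF(I-F)g$. Lemma 1 completes this part.

*(b)* Here $\Sigma^{-1}=\tau(F^{-1}-I)$. Define
$$
F_H=H(H^TH+F^{-1}-I)^{-1}H^T=\tau B(I+\tau B)^{-1}.
$$
Then $S=t_\tau(F_H)$ and $HFH^T\preceq F_H$, while $\operatorname{tr}F_H\le\operatorname{tr}F$ by (6). The conditional mean squared error given $g$ is
$$
\operatorname{tr}(UHVH^TU)+\operatorname{tr}(U^2HFH^T+S^2)+\|UHFg\|^2 .
$$
The first term is at most $\operatorname{tr}V$. By (5), the second is at most $b_\tau\operatorname{tr}F_H\le b_\tau\operatorname{tr}F$. The third is at most
$$
\|UBU\|_2\;g^TF\Sigma^{-1}Fg\le\frac\tau4\,g^TF(I-F)g .
$$
Lemma 1 gives the bound. Sharpness follows from Theorem 1 and (3), with $H=I$. ∎

If $H^TH\succeq I/\kappa$, multiplying these bounds by $\kappa$ bounds the reconstruction error itself. For fixed $\tau$, linear growth in $\kappa$ is unavoidable, even relative to the MMSE of the inverse problem. Indeed, in case (b) with $H=\kappa^{-1/2}I$, the estimate is $t_{\kappa\tau}(F)(x+\sqrt\kappa\,w')$. The second example in the Appendix applies with $1$ replaced by $\kappa$ in (9), and makes the supremum of the ratio at least $1+\kappa\tau/4$.

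## 5. Other Guides and Other Images

First, let the guide be any observation $\gamma$, with $w'$ independent of $(J,x,\gamma)$. Its posterior weights define $\bar F=\mathbb E[F_J\mid\gamma]$. Let $M_\gamma$ be the MMSE of $x$ given $\gamma$, and let $M_0=\mathbb E\operatorname{tr}F_J\le M$ be the denoising error when the label is known.

**Proposition 1.** *For every guide,*
$$
\mathbb E\|\bar Fy-x\|^2\le M_0+\sqrt{M_0M_\gamma}+\tfrac54M_\gamma .
$$
*If $\gamma=x+\sqrt v\,w$ with $v\le1$, the bound is at most $\frac{13}4M$, and it tends to $M_0$ as $v\to0$. For every $v>1$, the ratio of the error to $M$ is unbounded, even with two commuting components.*

**Proof**: Let $m=\mathbb E[x\mid\gamma]$ and $b=\mathbb E\|(I-F_J)x\|^2$, so that $M_0=b+\mathbb E\operatorname{tr}F_J^2$. By orthogonality and Jensen's inequality, the error is at most
$$
M_\gamma+\mathbb E\|(I-\bar F)m\|^2+\mathbb E\operatorname{tr}F_J^2 .
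$$
Moreover,
$$
(I-\bar F)m=\mathbb E[(I-F_J)x\mid\gamma]+\mathbb E[(F_J-\bar F)(x-m)\mid\gamma],
$$
and $\mathbb E[(F_J-\bar F)^2\mid\gamma]\preceq\bar F-\bar F^2\preceq I/4$. The Cauchy–Schwarz and triangle inequalities give $\mathbb E\|(I-\bar F)m\|^2\le(\sqrt b+\frac12\sqrt{M_\gamma})^2$, which proves the bound. For $v\le1$, use $M_\gamma\le\min\{M,pv\}$.

For $v>1$, take $C_1=0$, $C_2=cI$, and $\alpha_2/\alpha_1=e^{-\lambda p/2}$. Choose $k(c/v)<\lambda<k(c)$, where $k(s)=s-\log(1+s)$, and let $p\to\infty$. Given $J=2$, the posterior log-odds of label 2 at noise variance $v$, multiplied by $2/p$, converge in probability to $k(c/v)-\lambda$. Its weight thus tends to 0 for the guide, and to 1 at unit variance.

The fixed-weight error is then at least $\alpha_2pc\,(1-o(1))$, whereas Lemma 1 gives
$$
M\le\alpha_2p+\alpha_2\,\mathbb E\bigl[\beta_1(g)\|g\|^2\mid J=2\bigr]=\alpha_2p\,(1+o(1)).
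$$
Since $c$ is arbitrary, the ratio is unbounded. By continuity, $C_1$ may be replaced with $\varepsilon I$. ∎

Second, we drop Assumption 1. Let $D(\mathbf g)=W_1\mathbf g$ be the usual patch-averaged denoiser, whose weights come from its own input. Let $\mathrm{df}=\mathbb E[\mathbf w^TD(\mathbf g)]$ be its degrees of freedom, equal to $\mathbb E\operatorname{div}D(\mathbf g)$ by Stein's identity [14].

**Proposition 2.** *For every fixed image $\mathbf x$ and every GMM,*
$$
\Bigl|\sqrt{\mathbb E\|W_1\mathbf y-\mathbf x\|^2}-\sqrt{\mathbb E\|D(\mathbf g)-\mathbf x\|^2}\Bigr|\le\sqrt{2\,\mathrm{df}} .
$$

**Proof**: Put
$$
\psi(\mathbf z)=\frac2p\sum_i\log\sum_j\frac{\alpha_j}{\sqrt{\det(C_j+I)}}\exp\bigl(\tfrac12\mathbf z^TP_i^TF_jP_i\mathbf z\bigr).
$$
Jensen's inequality with the weights $\beta_j(P_i\mathbf g)$, as in the EM algorithm, gives
$$
\psi(\mathbf y)-\psi(\mathbf g)\ge2(\mathbf y-\mathbf g)^TW_1\mathbf g+(\mathbf y-\mathbf g)^TW_1(\mathbf y-\mathbf g).
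$$
The left side has mean zero, and the first term on the right has mean $-2\,\mathrm{df}$. As $W_1^2\preceq W_1$, we obtain $\mathbb E\|W_1\mathbf y-D(\mathbf g)\|^2\le2\,\mathrm{df}$. The triangle inequality concludes the proof. ∎

## 6. Application: Hyperspectral Bands

In hyperspectral sharpening [3], one filter is built from a few multispectral bands and applied to many other bands. Suppose that the patches $x^{(1)},\dots,x^{(L)}$ of the guide bands are independent $\mathcal N(0,C_J)$ given a common label, and are observed as $g^{(l)}$ in independent unit noise. Let $F$ use the joint weights
$$
\beta_j\propto\alpha_j\prod_l\mathcal N(g^{(l)};0,C_j+I),
$$
and let $M_L\le M$ be the MMSE per band when the $L$ bands are denoised jointly.

**Corollary 1.** *For every fixed $a\in\mathbb R^L$ with $\|a\|\le1$, the band $z=\sum_la_lx^{(l)}$ satisfies*
$$
\mathbb E\|t_\tau(F)(z+w')-z\|^2\le\Gamma(\tau)M_L .
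$$

**Proof**: Apply Lemma 2 to the covariances $I_L\otimes C_j$. The filter is $I_L\otimes T$, with $T=t_\tau(F)$, so by symmetry each guide band has error at most $\Gamma(\tau)M_L$. Orthogonal mixing of the bands preserves both their joint law and the weights. Hence $\mathbb E\|(I-T)z\|^2=\|a\|^2\,\mathbb E\|(I-T)x^{(1)}\|^2$, and the noise term is unchanged. ∎

Thus a single linear filter denoises every such band to within 9/8 of the joint MMSE, without knowledge of its spectral coefficients $a$.

## 7. Conclusion

This paper determined the worst-case cost of the modification that makes scene-adapted PnP convergent. Relative to the patch MMSE, it is exactly 5/4 (0.97 dB). Replacing each patch filter $F$ with $2F(I+F)^{-1}$ lowers it to 9/8 (0.51 dB), which is optimal among continuous spectral modifications.

Two secondary constants are not shown to be sharp: $1+\tau/2$ in Theorem 3(a), and 13/4 in Proposition 1. The analysis does not cover errors in learning the GMM, reuse of the guide in the data term, or reconstruction error in the null space of $H$.

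## Appendix: Proof of Lemma 3

*First bound.* Let the pixels be independent $\mathcal N(0,q/(1-q))$, with $K=1$. Then $F=qI$, $W[t]=t(q)I$, and $M/p=q$. The ratio defining $\Pi(t)$ equals
$$
\frac{(1-t(q))^2}{1-q}+\frac{t(q)^2}{q}=1+\frac{(t(q)-q)^2}{q(1-q)} .
$$
If $t(0)\ne0$, letting $q\to0$ gives $\Pi(t)=\infty$. We may thus assume $t(0)=0$.

*Second bound.* Let $p=\ell^2$, and let the sides of the image be multiples of $\ell$. Let $\mathbf d$ be the indicator of a square lattice of spacing $\ell$, with uniformly random offset. Take an independent uniform sign $s$ and $\xi\sim\mathcal N(0,1)$, and for $c>0$ set
$$
\mathbf x=\sqrt c\,\xi\,\bigl(\sqrt{q/p}\;\mathbf 1+s\sqrt{1-q}\;\mathbf d\bigr).
$$
Each patch contains exactly one lattice point. It therefore follows the GMM with $2p$ equally likely components
$$
C_{k,s}=c\,u_{k,s}u_{k,s}^T,\qquad u_{k,s}=\sqrt q\,e+s\sqrt{1-q}\,\delta_k ,
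$$
where $e$ is the constant unit vector and $\delta_k$ is the $k$-th coordinate vector.

These covariances are singular. Adding independent white Gaussian noise of variance $\varepsilon$ to $\mathbf x$ makes them positive definite, and both errors in the ratio are continuous at $\varepsilon=0$ by dominated convergence. It therefore suffices to treat $\varepsilon=0$.

Fix $c$ and $q$, and let $p\to\infty$. We have $\|u_{k,s}\|^2=1+2s\sqrt{q(1-q)/p}\le2$ and $F_{k,s}=f_su_{k,s}u_{k,s}^T$, where
$$
f_s=\frac{c}{1+c\|u_{k,s}\|^2}\to f=\frac c{1+c}<1 .
$$
The weight $\beta_{k,s}$ is proportional to $(1+c\|u_{k,s}\|^2)^{-1/2}\exp\bigl(\frac12f_s(u_{k,s}^Tg)^2\bigr)$. All the exponents are nonnegative, so for large $p$,
$$
\beta_{k,s}\le\frac{\sqrt{1+2c}}{2p}\exp\bigl(\tfrac12(u_{k,s}^Tg)^2\bigr).
$$
Furthermore,
$$
|u_{k,s}^Tg|\le2\sqrt c\,|\xi|+|e^Tw|+\sqrt{1-q}\,\|w\|_\infty ,
$$
and $\|w\|_\infty\le\sqrt{2\log p}$ with probability tending to one. Hence, also with probability tending to one, the largest weight $\beta_{\max}$ is at most $p^{-q/2}$.

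Expanding the mixture of filters gives
$$
F=q\Bigl(\sum_{k,s}\beta_{k,s}f_s\Bigr)ee^T+\sqrt{q(1-q)}\,(er^T+re^T)+(1-q)\operatorname{diag}(r'),
$$
where $r_k=\sum_ss\beta_{k,s}f_s$ and $r'_k=\sum_s\beta_{k,s}f_s$. Since $\|r\|^2\le\|r'\|^2\le2\beta_{\max}$, we get $\|F-qf\,ee^T\|_2\to0$ in probability.

On symmetric matrices with spectrum in $[0,1]$, the map $A\mapsto t(A)$ is uniformly continuous, uniformly in the dimension. This follows from polynomial approximation and $\|A^k-B^k\|_2\le k\|A-B\|_2$. As $t(0)=0$,
$$
\|t(F)-t(qf)\,ee^T\|_2\to0\quad\text{in probability.} \tag{7}
$$

Let $\mathbf z=t(qf)\sqrt{cq/p}\;\xi\,\mathbf 1$, whose patches all equal $z=t(qf)\sqrt{cq}\,\xi\,e$. By (7) and $e^Tu_{k,s}\to\sqrt q$, the norm $\|t(F)x-z\|$ tends to zero in probability. It is bounded by a constant times $|\xi|$, so it also tends to zero in mean square. By (2),
$$
\frac pn\,\mathbb E\|W[t]\mathbf x-\mathbf z\|^2\to0 .
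$$
Averaging over the sign $s$ gives
$$
\frac pn\,\mathbb E\|\mathbf x-\mathbf z\|^2=c\bigl[q(1-t(qf))^2+1-q\bigr].
$$
The independent noise $\mathbf w'$ can only increase the mean squared error. Therefore
$$
\liminf_{p\to\infty}\ \frac pn\,\mathbb E\|W[t]\mathbf y-\mathbf x\|^2\ge c\bigl[q(1-t(qf))^2+1-q\bigr]. \tag{8}
$$
On the other hand, the estimator $ee^Tg$ shows that
$$
M\le1+c(1-q). \tag{9}
$$
Dividing (8) by (9) and letting $c\to\infty$, so that $f\to1$, gives the second bound. ∎

## References

[1] D. Zoran and Y. Weiss, "From learning models of natural image patches to whole image restoration," *ICCV*, 2011.

[2] S. Venkatakrishnan, C. Bouman, and B. Wohlberg, "Plug-and-play priors for model based reconstruction," *IEEE GlobalSIP*, 2013.

[3] A. Teodoro, J. Bioucas-Dias, and M. Figueiredo, "Scene-adapted plug-and-play algorithm with convergence guarantees," arXiv:1702.02445, 2017.

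[4] A. Teodoro, J. Bioucas-Dias, and M. Figueiredo, "Scene-adapted plug-and-play algorithm with guaranteed convergence: applications to data fusion in imaging," arXiv:1801.00605, 2018.

[5] S. Sreehari *et al.*, "Plug-and-play priors for bright field electron tomography and sparse interpolation," *IEEE Trans. Computational Imaging*, 2016.

[6] A. Sinha, A. Banerjee, T. Mukherjee, and K. Chaudhury, "Trainable nonexpansive denoisers for contractive image reconstruction," arXiv:2607.23347, 2026.

[7] R. Gavaskar, C. Athalye, and K. Chaudhury, "On exact and robust recovery for plug-and-play compressed sensing," arXiv:2207.13031, 2022.

[8] X. Xu, Y. Sun, J. Liu, B. Wohlberg, and U. Kamilov, "Provable convergence of plug-and-play priors with MMSE denoisers," arXiv:2005.07685, 2020.

[9] T. Wolf, J. Fadili, J. Guo, and R. He, "Physics matters in PnP: recovery guarantees with the MMSE and NN denoisers," arXiv:2607.29525, 2026.

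[10] S. Ghael, A. Sayeed, and R. Baraniuk, "Improved wavelet denoising via empirical Wiener filtering," *Proc. SPIE*, 1997.

[11] J. Flåm, S. Chatterjee, K. Kansanen, and T. Ekman, "Minimum mean square error estimation under Gaussian mixture statistics," arXiv:1108.3410, 2011.

[12] G. Leung and A. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Information Theory*, 2006.

[13] A. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Annals of Statistics*, 2012.

[14] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Annals of Statistics*, 1981.
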